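# The Fragility of Empirical Risk Minimization Based on Phi-mixing Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou and Li bounded the sample error of empirical risk minimization (ERM) for φ-mixing sequences by means of a covering number. We ask whether the covering number can be replaced by the mere assumption that ERM is consistent for i.i.d. samples. It cannot. We construct a class of bounded losses on which ERM is consistent for i.i.d. samples, uniformly over all distributions, but fails for a sequence with φ(1) arbitrarily small and φ(2) = 0.

We then find exact conditions for the transfer of consistency, for bounded losses and a fixed nonatomic marginal $P$. A φ-mixing sequence with almost surely distinct terms preserves the consistency of all approximate minimizers if and only if its finite-dimensional laws have densities with respect to the powers of $P$. A Markov chain whose kernel dominates a positive multiple of $P$ preserves the consistency of exact ERM if and only if it has a square integrable transition density. For such chains with densities in $L^p$, $1\le p<2$, a tolerance of order $n^{1/p-1}$ in the minimization restores the transfer, and no smaller order does so in general.

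## 1. Introduction

A learning machine generalizes when a function chosen for its small empirical risk also has a small expected risk. For i.i.d. samples, Vapnik [15] and Cucker and Smale [5] derived this from the uniform convergence of empirical risks. Nobel and Dembo [12] proved that uniform convergence carries over from i.i.d. to β-mixing sequences. Vidyasagar [16] carried over the PAC property for algorithms that satisfy a subadditivity condition. Zou and Li [18], noting that arguments built on independence tend to be fragile, bounded the sample error of ERM for φ-mixing sequences in terms of a covering number of the loss class.

However, ERM can be consistent without uniform convergence or finite covering numbers, as Shalev-Shwartz, Shamir, Srebro and Sridharan [14] showed. Mohri and Rostamizadeh [11] treated mixing sequences without covering numbers, but under the additional assumption of uniform stability. The strongest qualitative improvement of [18] would drop all such assumptions: whenever ERM is consistent for i.i.d. samples, it would be consistent for every φ-mixing sequence with the same marginal.

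In this paper we show that this improvement is false even for nearly independent sequences, and we determine what is needed in its place. For φ-mixing sequences without ties and approximate minimizers, the condition is absolute continuity. For exact minimizers and Markov chains with a one-step Doeblin minorization, it is square integrability of the transition density. Neither condition concerns the rate of mixing.

The main tool is an entropy bound, uniform in the sample size, between a randomly reordered Markov sample and an i.i.d. sample. The closest earlier result that we know is due to de Bernardini, Gallesco and Popov [3]. They bounded the total variation distance between these samples for Hölder continuous densities uniformly close to 1. Our bound needs only the minorization and an $L^2$ density.

Section 2 fixes the notation. Section 3 bounds the distance between dependent and i.i.d. samples. Section 4 constructs the examples and proves the exact conditions. Section 5 compares the results with earlier work.

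## 2. Preliminaries

Let $Z=(z_i)_{i\ge1}$ be a stationary real-valued sequence with marginal law $P$. Unless stated otherwise, $P$ has no atoms. Write $S=(z_1,\dots,z_n)$, let $P_n$ be the empirical measure, and let $S^*$ be an i.i.d. sample of size $n$ from $P$. Densities and $L^p$ norms refer to powers of $P$.

**Definition 1.** The coefficient $\phi(k)$ is the supremum of $|\Pr(B\mid A)-\Pr(B)|$ over $l\ge1$, $A\in\sigma(z_1,\dots,z_l)$ with $\Pr(A)>0$, and $B\in\sigma(z_{l+k},z_{l+k+1},\dots)$. The sequence is *φ-mixing* if $\phi(k)\to0$.

A *loss class* $Q$ is a set of Borel functions $\ell:\mathbb R\to[0,1]$. Put $R(\ell)=\int\ell\,dP$ and $R_{\rm emp}(\ell)=\int\ell\,dP_n$. The *sample error* of $\ell$ is $R(\ell)-\inf_QR$. We call $\ell$ an *$\eta$-minimizer* if $R_{\rm emp}(\ell)\le\inf_QR_{\rm emp}+\eta$.

Let $\mathcal E_\eta(S)$ be the supremum of the sample errors of the $\eta$-minimizers, with $\sup\emptyset=0$. We assume that it is measurable, as it is in all our examples.

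**Definition 2.** The class $Q$ is *$(\eta_n)$-consistent* for $Z$ if $\mathcal E_{\eta_n}(S)\to0$ in probability. It is *consistent* if this holds with $\eta_n=0$. It is *robustly consistent* if this holds for every sequence $\eta_n\to0$.

**Definition 3.** A *Doeblin chain* is a stationary Markov chain whose kernel satisfies $K(x,\cdot)\ge\delta P$ for all $x$ and some $\delta\in(0,1)$.

For such a chain we write $\theta=1-\delta$ and $K=\delta P+\theta G$, where the kernel $G$ preserves $P$. At each step the chain *restarts* from $P$ with probability $\delta$, and otherwise moves by $G$. Thus
$$K^k=(1-\theta^k)P+\theta^kG^k,\qquad \phi(k)\le\theta^k. \tag{1}$$
If $(z_1,z_2)$ has a density $h$, we write $h=\delta+\theta g$ and $\chi^2=\|h-1\|_2^2$. If it has none, we set $\chi^2=\infty$.

**Example 1.** Let $\tau(z)=z+\frac12 \pmod 1$ on $[0,1)$. Let the $U_i$ be uniform on $[0,1)$ and the $\xi_i$ be Bernoulli with parameter $\theta\in(0,1)$, all independent. Put $z_i=U_i$ if $\xi_i=0$, and $z_i=\tau(U_{i-1})$ if $\xi_i=1$.

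The $z_i$ are uniform and almost surely distinct. On the event $\xi_{l+1}=0$, the future does not depend on the variables with index at most $l$. Hence $\phi(1)\le\theta$, and clearly $\phi(k)=0$ for $k\ge2$. Also $\Pr(z_{i+1}=\tau z_i)=\theta(1-\theta)$.

For two samples of size $n$, let $\rho(S,S')$ be the least fraction of positions in which they differ after reordering. Let $\rho_n$ be the infimum of $E\rho(S,S^*)$ over all couplings of $S$ and $S^*$. We write $D$ for relative entropy and $I$ for mutual information. We use the following inequality of Marton [10].

**Lemma 1.** *Any probability measure $\mu$ on $\mathbb R^n$ can be coupled with $P^n$ so that the expected fraction of unequal coordinates is at most $\sqrt{D(\mu\|P^n)/(2n)}$.*

## 3. The Bounds on the Distance from an I.I.D. Sample

The empirical risk ignores the order of the observations. So we compare $S$ with $S^*$ after this order has been forgotten.

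**Theorem 1.** *Let $Z$ be a Doeblin chain, and let $Y=(Y_1,\dots,Y_n)$ be $S$ in a uniformly random order. Then for every $n$,*
$$D(\mathcal L(Y)\,\|\,P^n)\le 8\chi^2/\delta .$$

*Proof.* We may assume $n\ge2$ and $\chi^2<\infty$. By the chain rule and exchangeability,
$$D(\mathcal L(Y)\|P^n)=\sum_{j=2}^nI(Y_j;Y_{<j})\le n\,I(Y_n;Y_{<n}). \tag{2}$$

Write $Y_{\sigma(t)}=z_t$, with $\sigma$ a uniform permutation. Let $F$ be the directed graph on $\{1,\dots,n\}$ with an edge $\sigma(t)\to\sigma(t+1)$ for each step that is not a restart. It is a disjoint union of paths, where isolated vertices count as paths. A given such graph with $c$ paths has probability
$$w_c=\frac{c!}{n!}\,\delta^{c-1}\theta^{n-c}.$$
Given $F$, its paths carry independent stationary $G$-chains. In particular, $Y_n$ is independent of $F$.

Delete the vertex $n$ from $F$ and call the result $F'$. Fix a value of $F'$, with $c$ paths, initial vertices $s_1,\dots,s_c$ and terminal vertices $e_1,\dots,e_c$. In $F$, the vertex $n$ is in one of three situations:

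- it is isolated;
- it is attached only after one $e_i$, or only before one $s_i$;
- it joins $e_i$ to $s_j$ for some $i\ne j$.

Individual graphs of these three kinds have probabilities in the ratio
$$w_{c+1}:w_c:w_{c-1}=(c+1)\delta^2:\delta\theta:\theta^2/c .$$

Let $\nu$ be the law under which the paths of $F'$ carry independent stationary $G$-chains and $Y_n$ is independent of them with law $P$. Put $\alpha_i=g(Y_{e_i},Y_n)-1$ and $\beta_i=g(Y_n,Y_{s_i})-1$. The law of $Y$ given $F'$ has the following density with respect to $\nu$:
$$W=\frac1{c-1+2\delta}\Big[(c+1)\delta^2+\delta\theta\sum_i(2+\alpha_i+\beta_i)+\frac{\theta^2}{c}\sum_{i\ne j}(1+\alpha_i)(1+\beta_j)\Big].$$
Expanding gives
$$W=1+\lambda_1\sum_i(\alpha_i+\beta_i)+\lambda_2\sum_{i\ne j}\alpha_i\beta_j,$$
where
$$\lambda_1=\frac{\theta(c-1+\delta)}{c(c-1+2\delta)}\le\frac\theta c,\qquad \lambda_2=\frac{\theta^2}{c(c-1+2\delta)} .$$

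Under $\nu$, given $Y_n=y$, the pairs $(\alpha_i,\beta_i)$ are independent and centered. Their coordinates have variances $a(y)=\|g(\cdot,y)-1\|_2^2$ and $b(y)=\|g(y,\cdot)-1\|_2^2$. The two sums in $W$ are orthogonal, with second moments at most $2c(a+b)$ and $2c(c-1)ab$. Since $2c(c-1)\lambda_2^2\le4\theta^4/c^2$,
$$E_\nu[W^2\mid y]\le\Big(1+\frac{2\theta^2a(y)}c\Big)\Big(1+\frac{2\theta^2b(y)}c\Big).$$
As $E_\nu[W\mid y]=1$, Jensen's inequality gives
$$E_\nu[W\ln W\mid y]\le\ln E_\nu[W^2\mid y]\le 2\theta^2\big(a(y)+b(y)\big)/c .$$
Integrating over $y$ yields $E_\nu W\ln W\le4\chi^2/c$.

Under $\nu$ the variables $Y_n$ and $Y_{<n}$ are independent, and mutual information is the least relative entropy to a product law. Since $Y_n$ is independent of $F'$,
$$I(Y_n;Y_{<n})\le I(Y_n;Y_{<n}\mid F')\le4\chi^2E(1/c).$$
The number $C$ of paths of $F$ is $1+\mathrm{Bin}(n-1,\delta)$, and $c\ge\max(1,C-1)\ge C/2$. Hence $E(1/c)\le2E(1/C)\le2/(n\delta)$. Now apply (2). ∎

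The data processing inequality and Pinsker's inequality give the following consequence.

**Corollary 1.** *For a Doeblin chain with $\chi^2<\infty$ and a permutation invariant Borel set $A\subset\mathbb R^n$,*
$$\Pr(S\in A)\le\frac{8\chi^2/\delta+\ln2}{\ln\big(1/\Pr(S^*\in A)\big)},\qquad |\Pr(S\in A)-\Pr(S^*\in A)|\le2\sqrt{\chi^2/\delta}.$$

When $\chi^2=\infty$, it may still suffice to change a small part of the sample.

**Theorem 2.** *(a) If $Z$ is φ-mixing and $(z_1,\dots,z_b)$ has a density for every $b$, then $\rho_n\to0$.*

*(b) If $Z$ is a Doeblin chain with $h\in L^p$, $1\le p<2$, then $\rho_n=o(n^{1/p-1})$.*

*Proof.* (a) Fix $\varepsilon>0$. Choose $k$ with $\phi(k)\le\varepsilon$, and $b\ge k/\varepsilon$. Divide $S$ into blocks of length $b$ separated by gaps of length $k$. The law of each block given the earlier ones is within $\varepsilon$ of its marginal law in total variation. Successive maximal couplings therefore replace the blocks by i.i.d. blocks, changing each with probability at most $\varepsilon$.

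Let $f$ be the density of a block. By martingale convergence, there is a finite partition of $\mathbb R$ such that the average $\bar f$ of $f$ over products of cells satisfies $\|f-\bar f\|_1\le\varepsilon$. Replace the blocks by i.i.d. blocks with density $\bar f$, again changing each with probability at most $\varepsilon$. Replace all remaining observations by independent draws from $P$.

In the resulting sample, the frequency of each cell $A$ tends to $P(A)$. Given their cells, the observations are independent with laws $P(\cdot\mid A)$. The same two statements hold for $S^*$. Generate both samples from common lists of draws from the laws $P(\cdot\mid A)$. They then share all but $o(n)$ observations in expectation. Thus $\limsup\rho_n\le3\varepsilon$.

(b) Put $t=n^{1/p}$, $g_1=g1_{\{g\le t\}}$ and $m=\|g-g_1\|_1$. Define
$$u(x)=1-\int g_1(x,y)\,P(dy),\qquad v(y)=1-\int g_1(x,y)\,P(dx),$$
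and $\tilde g(x,y)=g_1(x,y)+u(x)v(y)/m$, omitting the last term if $m=0$. Both marginals of $\tilde g$ equal 1. Since $0\le u,v\le1$ and both have integral $m$,
$$\|\tilde g-1\|_2\le\|\tilde g\|_2\le\|g_1\|_2+1 .$$

Let $\tilde Z$ be the chain with density $\delta+\theta\tilde g$. Run $Z$ and $\tilde Z$ from the same point, with the same restarts and restart values, using a maximal coupling whenever they agree. The laws $g(x,\cdot)$ and $\tilde g(x,\cdot)$ are within $u(x)$ in total variation. So $q_i=\Pr(z_i\ne\tilde z_i)$ satisfies $q_{i+1}\le\theta(q_i+m)$, whence $q_i\le m/\delta$. Applying Theorem 1 and Lemma 1 to $\tilde Z$ gives
$$\rho_n\le\frac m\delta+\frac{2(\|g_1\|_2+1)}{\sqrt{\delta n}} .$$
By dominated convergence, $m=o(t^{1-p})$ and $\|g_1\|_2^2=o(t^{2-p})$. Both terms are therefore $o(n^{1/p-1})$. ∎

## 4. The Lower Bounds of Sample Error

We begin with two lemmas. The first transfers consistency, and the second produces examples.

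**Lemma 2.** *Suppose that $\eta_n>0$ and $\rho_n=o(\eta_n)$. If $Q$ is $(\eta_n)$-consistent for i.i.d. samples, then it is $(\eta_n/2)$-consistent for $Z$.*

*Proof.* By Markov's inequality, we can couple the samples so that $\rho(S,S^*)\le\eta_n/4$ with probability tending to 1. On this event the two empirical risks of every $\ell$ differ by at most $\eta_n/4$. Hence $\mathcal E_{\eta_n/2}(S)\le\mathcal E_{\eta_n}(S^*)$. ∎

We identify a finitely supported probability measure $\nu$ with its vector of masses $\nu(z)$, and use the Euclidean norm and inner product. Let $\mathcal B$ be a set of such measures, all with rational masses. Let $Q_{\mathcal B}$ consist of the functions
$$\ell_\nu(z)=\frac12-\frac{\nu(z)}{2\|\nu\|}+\frac12\,1_{\{\nu\in\mathcal B,\ \nu(z)=0\}},$$
where $\nu$ ranges over all finitely supported probability measures.

**Lemma 3.** *The unique empirical risk minimizer in $Q_{\mathcal B}$ is $\ell_{P_n}$. If $P$ has no atoms, then $\mathcal E_0(S)=\frac12 1_{\{P_n\in\mathcal B\}}$.*

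*Proof.* By the Cauchy–Schwarz inequality,
$$R_{\rm emp}(\ell_\nu)\ge\frac12-\frac{\langle\nu,P_n\rangle}{2\|\nu\|}\ge\frac12-\frac{\|P_n\|}2,$$
with equality throughout exactly when $\nu=P_n$. If $P$ has no atoms, then $R(\ell_\nu)$ is $1$ for $\nu\in\mathcal B$ and $1/2$ otherwise. Both the formula and the claim follow, since some $\nu$ lies outside $\mathcal B$. ∎

The first example shows that even a distribution-free guarantee does not transfer.

**Theorem 3.** *There is a loss class $Q$ with the following properties.*

*(a) For every $\varepsilon>0$, $\sup_P\Pr(\mathcal E_0(S^*)>\varepsilon)\to0$, where $P$ ranges over all distributions, with or without atoms.*

*(b) For the sequence of Example 1, with any $\theta\in(0,1)$, $\Pr(\mathcal E_0(S)=1/2)\to1$.*

*Proof.* Take $Q=Q_{\mathcal B}$, where $\mathcal B$ consists of the uniform measures on finite sets $A\subset[0,1)$ with $|A\cap\tau A|\ge|A|^{3/4}$. Part (b) follows from Lemma 3 and the law of large numbers.

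For (a), let $P_a$ be the vector of atoms of $P$, and put $s=\|P_a\|^2$ and $\Delta=\|P_n-P_a\|$. Then $E\Delta^2\le1/n$. Every function in $Q$ has risk at least $(1-\|P_a\|)/2$, while
$$\langle P_n,P_a\rangle/\|P_n\|\ge\|P_n\|-\Delta\ge\|P_a\|-2\Delta .$$
Let $M_j$ be the $P$-mass outside the first $j$ observations. It follows that
$$\mathcal E_0(S^*)\le\Delta+\tfrac12M_n1_{\{P_n\in\mathcal B\}} .$$
If $P_n\in\mathcal B$, then all observed values have the same multiplicity. We bound the two possible cases uniformly in $P$.

*Multiplicity one.* The sample then has no ties, and has at least $n^{3/4}$ pairs with $z_j=\tau z_i$. The expected number of such pairs is at most $n^2s$. If $s\le n^{-3/2}$, the case therefore has probability at most $n^{-1/4}$.

If $s>n^{-3/2}$, consider the number $N$ of tied pairs. It satisfies $EN\ge n^2s/4$ and $\operatorname{Var}N\le EN+n^3s^{3/2}$. Chebyshev's inequality gives $\Pr(N=0)\le20n^{-1/4}$.

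*Multiplicity at least two.* Put $m=\lfloor n^{1/3}\rfloor$, and call a value new if it is absent from the first $n-m$ observations. The probability that $M_{n-m}>\varepsilon$ and none of the last $m$ observations is new is at most $(1-\varepsilon)^m$. The probability that two of the last $m$ observations take the same new value is at most
$$m^2\sum_xP_a(x)^2(1-P_a(x))^{n-m}\le\frac{m^2}{n-m}.$$
Outside these events, $M_n>\varepsilon$ forces some value to occur exactly once. So this case occurs together with $M_n>\varepsilon$ with probability at most $(1-\varepsilon)^m+m^2/(n-m)$, which tends to 0. ∎

For a fixed distribution the failure can occur with a constant margin. The next theorem says exactly when.

**Theorem 4.** *Let $Z$ be φ-mixing with almost surely distinct terms.*

*(a) If $(z_1,\dots,z_b)$ has a density for every $b$, then every class that is robustly consistent for i.i.d. samples is robustly consistent for $Z$.*

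*(b) Otherwise there are a class $Q$ and a constant $\eta>0$ such that $\mathcal E_\eta(S^*)=0$ almost surely, while with probability tending to 1 every $\eta$-minimizer for $S$ has sample error $1/2$.*

*Proof.* (a) Given $\eta_n\to0$, use Theorem 2(a) and apply Lemma 2 with tolerance $2\eta_n+\sqrt{\rho_n}+1/n$.

(b) Choose a Borel set $N\subset\mathbb R^b$ of tuples with distinct entries such that
$$P^b(N)=0,\qquad \gamma:=\Pr((z_1,\dots,z_b)\in N)>0 .$$
Put $c=\gamma/(8b)$ and $\eta=c/2$. The class has two kinds of functions.

- A *good* function equals $0$ on a finite set $A$ with $A^b\cap N=\emptyset$, and $1/2$ elsewhere.
- A *bad* function equals $c$ on an arbitrary finite set, and $1$ elsewhere.

Their risks are $1/2$ and $1$, respectively.

An i.i.d. sample is almost surely an admissible set $A$. So a good function has empirical risk $0$, while every bad function has empirical risk at least $c$.

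For $Z$, the law of large numbers shows that, with probability tending to 1, at least $\gamma n/(2b)$ disjoint consecutive blocks lie in $N$. Each such block has an entry outside any admissible $A$. Every good function then has empirical risk at least $2c$, whereas some bad function has empirical risk $c$. ∎

For exact minimizers, absolute continuity is not enough.

**Theorem 5.** *Let $Z$ be a Doeblin chain with nonatomic marginal.*

*(a) If $\chi^2<\infty$, then every class that is consistent for i.i.d. samples is consistent for $Z$.*

*(b) If $\chi^2=\infty$, then there is a class for which $\Pr(\mathcal E_0(S^*)=0)\to1$ and $\Pr(\mathcal E_0(S)=1/2)\to1$.*

*Proof.* Part (a) is Corollary 1 applied to the set $\{\mathcal E_0>\varepsilon\}$.

For (b), let $\mu_j$ be the law of $(z_1,z_{1+j})$. Take a finite partition of $\mathbb R$, discard its null cells, and put $v_A=\sqrt{P(A)}$. Define a vector $U$ and a symmetric matrix $H$ by
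$$U_A=\frac{\sqrt n\,(P_n(A)-P(A))}{v_A},\qquad H_{AB}=\sum_{j\ge1}\frac{\mu_j(A\times B)+\mu_j(B\times A)-2P(A)P(B)}{v_Av_B}.$$
We have $Hv=0$. By (1), $\|H\|_{\rm op}\le2\theta/\delta$. Also by (1), $\mu_j\ge(1-\theta^j)P^2$, so
$$H_{AB}+\frac2\delta\,v_Av_B\ge\frac{\mu_1(A\times B)}{v_Av_B}\ge0 .$$
For the Frobenius norm this gives
$$\|H\|_F\ge\Big(\sum_{A,B}\frac{\mu_1(A\times B)^2}{P(A)P(B)}\Big)^{1/2}-\frac2\delta .$$
The right side is unbounded along refining partitions that generate the Borel sets. Otherwise the corresponding step densities of $\mu_1$ would form an $L^2$-bounded martingale, and $\chi^2$ would be finite.

The central limit theorem holds for bounded functions of a stationary sequence with $\sum_k\phi(k)^{1/2}<\infty$ [4, Theorem 20.1]. Hence $U$ is asymptotically centered Gaussian. Its limiting covariance is $\Pi=\mathrm{Id}-vv^\top$ for i.i.d. samples. For $Z$ it is $\Pi+H$, which has operator norm at most $2/\delta$.

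Consider $T=U^\top HU-\operatorname{tr}H$. Its limit law for i.i.d. samples has mean $0$ and variance $2\|H\|_F^2$. Its limit law for $Z$ has mean $\|H\|_F^2$ and variance at most $8\|H\|_F^2/\delta^2$. By Chebyshev's inequality, both errors of the test $T>\|H\|_F^2/2$ have upper limit at most $32/(\delta^2\|H\|_F^2)$.

Refining the partition sufficiently slowly with $n$, we obtain permutation invariant Borel sets $A_n\subset\mathbb R^n$ with
$$\Pr(S^*\in A_n)\to0,\qquad\Pr(S\in A_n)\to1 .$$
Let $\mathcal B$ consist, for all $n$, of the empirical measures of those samples in $A_n$ in which some value occurs exactly once. Such a measure determines $n$ through its least positive mass. So for an i.i.d. sample, almost surely, $P_n\in\mathcal B$ exactly when $S^*\in A_n$.

With probability tending to 1, the chain restarts at two consecutive times within the sample. The first of these two values almost surely occurs only once. Hence $\Pr(P_n\in\mathcal B)\to1$ for $Z$, and Lemma 3 completes the proof. ∎

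It remains to measure the range between Theorems 4 and 5.

**Theorem 6.** *Let $1\le p<2$.*

*(a) Let $Z$ be a Doeblin chain with $h\in L^p$, and let $c>0$. Every class that is $(cn^{1/p-1})$-consistent for i.i.d. samples is consistent for $Z$.*

*(b) Let $\theta\in(0,1)$ and $0\le\eta_n=o(n^{1/p-1})$. There are a Doeblin chain with uniform marginal, $h\in L^p$ and $\phi(k)\le\theta^k$, and a class that is $(\eta_n)$-consistent for i.i.d. samples, with the following property. Along a sequence of sample sizes, with probability tending to 1, every $\eta_n$-minimizer for the chain has sample error $1/2$.*

*Proof.* Part (a) follows from Theorem 2(b) and Lemma 2. We prove (b).

*The chain.* Put $\gamma_j=4^{-j}$ and $\varepsilon_j=\theta2^{-j}n_j^{1/p-1}$. Choose the integers $n_j\ge100$ successively, so large that
$$n_j\ge4^jn_{j-1},\qquad\varepsilon_j\sqrt{n_j}\ge j,\qquad\eta_n\le\gamma_j\varepsilon_j/40\quad\text{for all }n\ge n_j/2. \tag{3}$$
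Here $n_0=1$. The choice is possible because $p<2$ and $\eta_n=o(n^{1/p-1})$.

Divide $[0,1)$ into $n_j$ equal intervals, called $j$-cells. From $x$, the chain moves with probability $\varepsilon_j$ to a uniform point of the $j$-cell of $x$. With the remaining probability, at least $\delta=1-\theta$, it moves to a uniform point of $[0,1)$. Its density satisfies
$$\|h\|_p\le1+\sum_j\varepsilon_jn_j^{1-1/p}=1+\theta,$$
and its terms are almost surely distinct.

Let $D_j$ be the number of $j$-cells occupied by the sample. Changing one observation changes $D_j$ by at most 1. Two continuations of the chain can be coupled to agree from the next restart, so the Doob martingale of $D_j$ has increments bounded by $1/\delta$. Thus, for the chain and also for i.i.d. samples,
$$\operatorname{Var}(D_j/n)\le1/(\delta^2n). \tag{4}$$

*The class.* Put $b_j=1-(1-1/n_j)^{n_j}\in[0.63,0.64]$ and $\beta_j=b_j-\varepsilon_j/6\ge0.54$. At each level $j$ there are two kinds of functions.

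- A *good* function is $\frac12-\gamma_j1_A$, where $A$ has at most one point in each $j$-cell.
- A *bad* function equals $\frac12-\gamma_j\beta_j$ on a set of at most $n_j$ points, and $1$ elsewhere.

Their risks are $1/2$ and $1$. Call $\frac12-R_{\rm emp}$ the *gain*. The best gain of a good function of level $j$ is $\gamma_jD_j/n$. The gain of a bad function of level $j$ is at most $\gamma_j\beta_j\min(1,n_j/n)$, and is negative if $n>2n_j$.

*I.i.d. samples.* For large $n$, choose $j$ with $2n_{j-1}<n\le2n_j$. By (3) at index $j-1$, we have $\eta_n\le\gamma_j/20$. The function
$$d(n)=ED_j=n_j\big(1-(1-1/n_j)^n\big)$$
is increasing and concave, with $d(0)=0$. Hence $d(n)/n\ge(1-e^{-2})/2>0.43$. By (4), the following assertions hold with probability tending to 1.

The best good gain at level $j$ is at least $0.4\gamma_j$. This exceeds the gain of every bad function of another level by at least $0.15\gamma_j>\eta_n$.

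If $n\le n_j/2$, then $d(n)/n\ge1-n/(2n_j)\ge3/4$. The best good gain then exceeds every bad gain at level $j$ by at least $0.1\gamma_j>\eta_n$.

If $n>n_j/2$, we use $d(n)\ge b_j\min(n,n_j)$, which gives
$$d(n)/n-\beta_j\min(1,n_j/n)\ge\varepsilon_j/12 .$$
By (3) and (4), the margin over the bad functions of level $j$ is then at least $\gamma_j\varepsilon_j/20>\eta_n$.

So no bad function is an $\eta_n$-minimizer, and the class is $(\eta_n)$-consistent.

*Samples from the chain.* Take $n=n_j$ and $\pi=1/n$. Let $f$ be the indicator of the complement of one $j$-cell. The operator $K$ is a mixture of conditional expectations, so it is positive semidefinite on $L^2(P)$, and
$$\langle f,Kf\rangle\ge(1-\pi)^2+\varepsilon_j\pi(1-\pi).$$
The probability that the sample misses the cell is $\langle f,(M_fKM_f)^{n-1}f\rangle$, where $M_f$ is multiplication by $f$. By Jensen's inequality for the spectral measure, this is at least
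$$(1-\pi)(1-\pi+\varepsilon_j\pi)^{n-1}\ge(1-\pi)^n(1+\varepsilon_j)\ge1-b_j+\varepsilon_j/3 .$$
Hence $ED_j/n\le\beta_j-\varepsilon_j/6$. By (3) and (4), $D_j/n\le\beta_j-\varepsilon_j/20$ with probability tending to 1.

Good functions of higher levels have gain at most $\gamma_j/4$. Those of lower levels have gain at most $n_{j-1}/(4n_j)\le\gamma_j/4$. The bad function of level $j$ built on the sample itself has gain $\gamma_j\beta_j$. It therefore beats every good function by at least $\gamma_j\varepsilon_j/20>\eta_n$. ∎

## 5. Final Remarks

**Remark 1.** Theorem 3 limits every improvement of the sample error bound of [18]. No upper bound on the mixing coefficients that allows $\phi(1)>0$ permits the covering number hypothesis to be replaced by i.i.d. consistency alone. There is no conflict with [12] or [18]. In each example the failing minimizer has empirical risk at most $1/2$ and expected risk $1$, so uniform convergence fails.

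**Remark 2.** For Doeblin chains with $\chi^2<\infty$, the covering number can be dropped. Corollary 1 shows that every bound $\mathcal E_0(S^*)=O_P(r_n)$ implies $\mathcal E_0(S)=O_P(r_n)$. The same is true for any estimator that ignores the order of its sample. In the setting of [3], where $|h-1|\le\varepsilon<1$, it gives the total variation bound $2\varepsilon/\sqrt{1-\varepsilon}$ with no continuity assumption. The proof of Theorem 5(b) shows that, among Doeblin chains, square integrability cannot be weakened.

**Remark 3.** Square integrability also governs the broken sample problem for independent pairs, studied by Bai and Hsing [1] and by Jiao, Wu and Xu [9]. Han and Niles-Weed [6] compared shuffled independent variables with i.i.d. ones. The chain rule step (2) is familiar from finite de Finetti theorems [2], and the blocking in Theorem 2(a) is standard [17]. The quadratic test in Theorem 5 is the one behind the Feldman–Hájek dichotomy. Functions that memorize a finite set are a classical source of counterexamples [14, 15]. Hutter [7] observed that multiplicities can expose dependence in shuffled data, and the last step of Theorem 3 is a form of the Good–Turing principle [8].

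**Remark 4.** Our examples concern ERM on specially constructed classes, and do not show that these classes are unlearnable by other algorithms. Theorems 5 and 6(a) use the one-step minorization of Definition 3. We have not determined the corresponding condition for exact ERM under general φ-mixing.

## References

[1] Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 131, 2005.

[2] M. Berta, L. Gavalakis and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. Preprint, 2023.

[3] D. F. de Bernardini, C. Gallesco and S. Popov. On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.*, 128, 2018.

[4] P. Billingsley. *Convergence of Probability Measures*. Wiley, 1968.

[5] F. Cucker and S. Smale. On the mathematical foundations of learning. *Bull. Amer. Math. Soc.*, 39, 2002.

[6] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

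[7] M. Hutter. Testing independence of exchangeable random variables. Preprint, 2022.

[8] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

[9] S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. Preprint, 2025.

[10] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 24, 1996.

[11] M. Mohri and A. Rostamizadeh. Stability bounds for stationary φ-mixing and β-mixing processes. *J. Mach. Learn. Res.*, 11, 2010.

[12] A. Nobel and A. Dembo. A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.*, 17, 1993.

[13] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.*, 2, 2005. (Background on the mixing coefficients.)

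[14] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *J. Mach. Learn. Res.*, 11, 2010.

[15] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[16] M. Vidyasagar. *Learning and Generalization with Applications to Neural Networks*, 2nd ed. Springer, 2003.

[17] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 22, 1994.

[18] B. Zou and L. Li. The generalization performance of learning machine based on phi-mixing sequence. *Proc. International Conference on Pattern Recognition*, 2006.
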